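# Exact Massively Parallel k-Means for Perturbation Resilient Instances by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Mirrokni and Zhong (2022) gave two constant-round algorithms for k-means on α-perturbation resilient Euclidean point sets, α > 6.1, in the Massively Parallel Computation (MPC) model. One is exact but needs local memory larger than k. The other is fully scalable but approximate. Both run a dynamic program on a tree of candidate clusters. We give a simpler proof of both theorems that uses no dynamic program and never evaluates a clustering cost. The algorithm sorts the points by labels obtained from hashing, scores each consecutive pair, and cuts the list at the k − 1 highest scores. It is both exact and fully scalable, works for every α ≥ 5, and uses $O(1)$ rounds and $O(nd\log n)+n^{1+O(1/\alpha^2)+o(1)}$ total space.

## 1. Introduction

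The k-means problem asks for a partition of $n$ points of $\mathbb R^d$ into $k$ clusters that minimizes the total squared distance to the cluster means. For large inputs it is commonly studied in the MPC model (Karloff et al., 2010; Goodrich et al., 2011). The difficult regime is the fully scalable one, where a machine may be too small to hold $k$ centers. For general inputs, constant-round algorithms in this regime achieve a bicriteria approximation (Czumaj et al., 2024) and, more recently, a constant-factor approximation (Czumaj et al., 2026).

Exact solutions become possible when the input is *perturbation resilient*, meaning that its optimal clustering survives bounded multiplicative changes of the distances. Awasthi et al. (2012) solved such instances sequentially by building a linkage tree and finding its best k-pruning by dynamic programming. Balcan & Liang (2016) and Angelidakis et al. (2017) lowered the resilience that this approach needs. Agarwal et al. (2020) made it near-linear in $n$ in fixed dimension.

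Cohen-Addad, Mirrokni and Zhong (2022), henceforth CMZ, brought the approach to MPC. They find candidate clusters by locality sensitive hashing (LSH), arrange them in a tree, make the tree binary, and compute the cost of every node. They then analyze two dynamic programs, one indexed by the number of centers and one by rounded costs. Finally they design a scheduler that evaluates and traces back these programs in $O(1)$ rounds. We know of no other proof of their theorems.

### 1.1. Our Results and Techniques

We show that everything after the search for candidates can be replaced by two sorts. Let $\operatorname{sep}(X)$ be the distance from a set $X$ to the rest of the input, and put $\mu(X)=|X|\operatorname{sep}(X)^2$. The main observation is the following.

> Every optimal cluster has larger $\mu$, by a factor $\Omega(\alpha^2)$, than every set consisting of at most half of an optimal cluster.

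Otherwise we could raise the latter set in a new coordinate, and it would pay to give that set the center of the former.

Now take two points, and for each of them take the heaviest candidate that contains it and excludes the other. If the points lie in different optimal clusters, both candidates are heavy, since the clusters themselves qualify. If they lie in the same cluster, the two candidates are disjoint subsets of it, so one is light. A single threshold therefore separates the two cases, and sorting finds it.

**Theorem 1.1** (Exact and fully scalable k-means)**.** *Let $\alpha\ge5$. Let $P\subset\mathbb R^d$ be a set of $n$ points that is α-perturbation resilient to k-means and has aspect ratio at most $2^{n^{o(1)}}$. A fully scalable MPC algorithm computes the optimal k-means clustering of $P$ with probability $1-O(1/n)$, in $O(1)$ rounds and total space $O(nd\log n)+n^{1+O(1/\alpha^2)+o(1)}$.*

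This implies both main theorems of CMZ, which assume $\alpha>6.1$. Their Theorem 1.1 is exact, with local memory $\Theta(n^\delta k)$ and an additional $kn^{1+o(1)}$ total space. Their Theorem 1.2 has the resources above and gives a $(1+\varepsilon)$-approximation.

Our proof cites only MPC sorting with prefix sums, the Johnson–Lindenstrauss lemma, and Euclidean LSH. CMZ use all three as well. They also import the center proximity property, whereas we derive all the structure we need from the definition of resilience. We make no claim about inputs that satisfy only center proximity, or about k-median.

Several ingredients come from earlier work.

- The search for candidates follows CMZ: hashing at all scales, minimum-index labels with a check that no class touches another, and a Gaussian estimate of the range of scales.
- Separation statements like Lemma 3.1 are known under center proximity (Ben-David & Reyzin, 2014; Agarwal et al., 2020; CMZ). Vijayaraghavan et al. (2017) derive a margin around the bisector of two means from additive perturbations.
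- Weights of the form size times squared distance go back to Ward (1963), and the cost of deleting a center is the basis of a stability notion of Awasthi et al. (2010).
- Cohen-Addad et al. (2021) select the top $k$ scores in a tree embedding to approximate k-median in MPC.

What we add is the gap in Lemma 3.2 and the two-sided score that turns this gap into exact recovery.

## 2. Preliminaries and Notation

The points of $P$ are distinct and carry indices $1,\dots,n$. We write dist for Euclidean distance, between points or sets, and diam for diameter. The aspect ratio of $P$ is its largest pairwise distance divided by its smallest. For $\emptyset\ne X\subsetneq P$, let
$$\operatorname{sep}(X)=\operatorname{dist}(X,P\setminus X),\qquad \mu(X)=|X|\operatorname{sep}(X)^2 .$$
The k-means problem is to minimize $\operatorname{cost}(\mathcal C)=\sum_{C\in\mathcal C}\sum_{p\in C}\operatorname{dist}^2(p,\operatorname{mean}(C))$ over partitions $\mathcal C$ of $P$ into at most $k$ clusters. We assume $2\le k\le n$, as the other cases are trivial. An optimal partition then has exactly $k$ clusters.

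**Definition 2.1.** A Euclidean point set $\{p':p\in P\}$ is an *α-perturbation* of $P$ if $\operatorname{dist}(p,q)\le\operatorname{dist}(p',q')\le\alpha\operatorname{dist}(p,q)$ for all $p,q\in P$. The set $P$ is *α-perturbation resilient to k-means* if one partition is the unique optimal k-means clustering of every α-perturbation.

This is Definition 2.1 of CMZ. As there, the dimension of the perturbation is not prescribed (their Appendix C.7 also changes it). We only add one coordinate.

**The MPC model.** The input is spread over machines with $s$ words of memory each, and a coordinate occupies one word. In a round, each machine computes locally and then sends and receives $O(s)$ words. An algorithm is *fully scalable* if it works with $s=O((nd)^\delta)$ for every constant $\delta\in(0,1)$. As usual, memory bounds written in terms of $n$ alone presume $d\le\operatorname{poly}(n)$.

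**Theorem 2.2** (Goodrich, 1999; Goodrich et al., 2011)**.** *Consider records of $M^{o(1)}$ words each and $M$ words in total. For every constant $\delta>0$, they can be sorted, and their prefix sums under an associative operation computed, in $O(1)$ rounds with local memory $O(M^\delta)$ and total space $O(M)$.*

In particular, we can *group* records by a key, compute a minimum, maximum or sum in each group, and copy a value to all members of the group.

**Theorem 2.3** (Johnson & Lindenstrauss, 1984, in its Gaussian form)**.** *For a suitably scaled Gaussian matrix $\Pi$ with $O(\log n)$ rows, with probability at least $1-1/n$, all $p,q\in P$ satisfy $\operatorname{dist}(p,q)\le\operatorname{dist}(\Pi p,\Pi q)\le1.05\operatorname{dist}(p,q)$.*

**Theorem 2.4** (Andoni & Indyk, 2006, after the usual concatenation)**.** *Fix $c_0>1$ and $\sigma\ge1$. For every radius $D>0$ and dimension $m$, there is a random function $h$ on $\mathbb R^m$ such that*

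- *$\Pr[h(x)=h(y)]\ge n^{-\sigma/c_0^2-o(1)}$ if $\operatorname{dist}(x,y)\le D$;*
- *$\Pr[h(x)=h(y)]\le n^{-\sigma}$ if $\operatorname{dist}(x,y)\ge c_0D$.*

*The function can be sampled, stored and evaluated in $m\,n^{o(1)}$ words.*

We treat $\alpha\ge5$ as a constant. Resilience is inherited by smaller values of α, so a growing α can be replaced by one that tends to infinity sufficiently slowly, at the cost of a factor $n^{o(1)}$ in space. Throughout,
$$\beta=\sqrt{\alpha^2-1}\ge\sqrt{24},\qquad \gamma=\beta/\sqrt{18}>1.15,\qquad c=\gamma/1.05 .$$

## 3. Offline Algorithm for α-Perturbation Resilient Point Sets

In this section $P$ is α-perturbation resilient and $\mathcal C$ is its optimal clustering. The lemmas are proved in Appendix A.

### 3.1. Structural Properties

We use only one kind of perturbation. Given a 1-Lipschitz function $f:P\to\mathbb R$, *lift* each $p$ to $(p,\beta f(p))\in\mathbb R^{d+1}$. Squared distances grow by a factor between $1$ and $1+\beta^2=\alpha^2$, so $\mathcal C$ remains the unique optimum. Comparing it with the result of moving one point gives the first lemma. Comparing it with the result of moving one center gives the second.

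**Lemma 3.1** (Optimal clusters are separated)**.** *Distinct clusters $A,B\in\mathcal C$ satisfy $\gamma\operatorname{diam}(A)\le\operatorname{dist}(A,B)$.*

Define the threshold $\lambda=\gamma^{-2}\min_{A\in\mathcal C}\mu(A)$. It appears only in the analysis.

**Lemma 3.2** (Minorities are light)**.** *If $\emptyset\ne X\subset C\in\mathcal C$ and $|X|\le|C|/2$, then $\mu(X)\le\lambda$.*

### 3.2. Near Neighbor Buckets

The algorithm sees the geometry only through the following object, which Section 4.1 obtains from LSH.

**Definition 3.3.** A *bucket system* consists of a finite set $R$ of positive *scales* and, for each $r\in R$, a family $\mathcal H_r$ of subsets of $P$ called *buckets*, such that:

1. any $p,q\in P$ with $\operatorname{dist}(p,q)\le r$, including $p=q$, share a bucket of $\mathcal H_r$;
2. every bucket of $\mathcal H_r$ has diameter less than $cr$;
3. $\mathcal H_r\subseteq\mathcal H_{r'}$ whenever $r\le r'$;
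4. for all distinct $p,q\in P$, some $r\in R$ satisfies $cr\le\operatorname{dist}(p,q)<\gamma r$.

### 3.3. Clustering Algorithm

**Algorithm 1** Sort, Score and Cut

**Input:** $k$ and a bucket system for $P$.

1. **Label.** For $r\in R$ and $p\in P$, let $\ell_r(p)$ be the smallest index of a point sharing a bucket of $\mathcal H_r$ with $p$. A class $X$ of points with equal $\ell_r$ is an *$r$-block*, of *weight* $|X|r^2$, if no bucket of $\mathcal H_r$ meets both $X$ and $P\setminus X$. Reset $\ell_r(p)$ to $0$ if $p$ is in no $r$-block.
2. **Sort.** List the points in lexicographic order of $(\ell_r(p))_{r\in R}$, reading the largest scale first.
3. **Score.** Let $W(p,q)$ be the largest weight of a block, at any scale, that contains $p$ but not $q$, or $0$ if there is none. Give each consecutive pair $p,q$ the score $\min(W(p,q),W(q,p))$.
4. **Cut.** Cut the list at the $k-1$ pairs of highest score and return the $k$ pieces.

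**Lemma 3.4** (Properties of blocks)**.**

*(a) Any two blocks are nested or disjoint, and every block is an interval of the list.*

*(b) A block $X\ne P$ has weight at most $\mu(X)$.*

*(c) Every optimal cluster is, at some scale, a block of weight greater than $\lambda$.*

**Theorem 3.5.** *For every bucket system, Algorithm 1 returns $\mathcal C$.*

*Proof.* By Lemma 3.4(a,c), the optimal clusters are intervals of the list. So exactly $k-1$ consecutive pairs have their points in different clusters. By (c), these pairs score more than $\lambda$.

Consider any other consecutive pair $p,q$, lying in one cluster $C$, and suppose its score is positive. Let $X$ and $Y$ be blocks attaining $W(p,q)$ and $W(q,p)$. Each meets the block $C$ without containing it, so $X,Y\subset C$ by (a). Neither contains the other, so they are disjoint. One of them thus has at most $|C|/2$ points, and its weight is at most $\lambda$ by (b) and Lemma 3.2. Hence the pair scores at most $\lambda$, and the cuts fall exactly between the optimal clusters. □

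## 4. Implementation in the MPC Model

### 4.1. Construction of the Buckets

We store a bucket system as one record $(r,\text{name of }H,\text{index of }p)$ for each $p\in H\in\mathcal H_r$. The following routine application of LSH is proved in Appendix B.

**Lemma 4.1.** *Suppose $P$ has aspect ratio at most $2^{n^{o(1)}}$. With probability $1-O(1/n)$, a fully scalable MPC algorithm computes a bucket system with $|R|=n^{o(1)}$, stored as $n^{1+O(1/\alpha^2)+o(1)}$ records of $n^{o(1)}$ words each. It uses $O(1)$ rounds and total space $O(nd\log n)+n^{1+O(1/\alpha^2)+o(1)}$.*

### 4.2. Final MPC k-Means Algorithm

*Proof of Theorem 1.1.* Compute a bucket system by Lemma 4.1. By Theorems 3.5 and 2.2, it suffices to run Algorithm 1 with $O(1)$ sorts, groupings and prefix sums.

Take the minimum index in each group (scale, bucket), and then the minimum of these values in each group (scale, point). This gives the labels. Copy them to the records, and mark each group (scale, bucket) whose smallest and largest labels differ. A class is a block exactly when none of its points has a marked record at that scale. So grouping the pairs (scale, point) by (scale, label) gives the blocks and their sizes.

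Next gather the $|R|=n^{o(1)}$ labels and weights of each point in one record, and sort these records. The value $W(p,q)$ is the largest weight of $p$ over the scales with $\ell_r(p)\notin\{0,\ell_r(q)\}$. Each score is therefore computed locally from two adjacent records. Sort the scores and mark the top $k-1$. A prefix sum of these marks in list order gives every point its cluster number.

All of this uses $n^{1+O(1/\alpha^2)+o(1)}$ space. If the means are wanted too, grouping by (cluster, coordinate) gives them in $O(nd)$ space. □

## A. Missing Details of Section 3

### A.1. Proof of Lemma 3.1

After any lift, each point is strictly closer to the mean of its own cluster than to the mean of another. Otherwise, moving it would give a second optimal partition. In particular $A$ and $B$ have different means. Apply a similarity so that these means are $(1,0,\dots,0)$ and $(-1,0,\dots,0)$, respectively.

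Write $x_1$ for the first coordinate of $x$, and $f_A,f_B$ for the averages of $f$ over $A$ and $B$. For every 1-Lipschitz $f$ and every $p\in A$, the comparison of distances to the two lifted means reads
$$\beta^2\big[(f(p)-f_A)^2-(f(p)-f_B)^2\big]<4p_1. \tag{1}$$
Taking $f=0$ shows that $x_1>0$ on $A$ and, by symmetry, $x_1<0$ on $B$. Let $g=\operatorname{dist}(A,B)$. For an arbitrary $p\in A$, we apply (1) to three functions, recalling that $\beta^2\ge24$.

1. Let $f(x)=\max(x_1,p_1)$. Then $f(p)=f_B=p_1$ and $f_A\ge1$. If $p_1\le2/3$, the left side of (1) is at least $24/9\ge4p_1$, a contradiction. So $x_1>2/3$ on $A$. By symmetry $x_1<-2/3$ on $B$, and hence $g>4/3$.

2. Let $f(x)=|x_1-1/2|$. By step 1, $f(p)=p_1-1/2$, $f_A=1/2$ and $f_B=3/2$. So (1) gives $\beta^2(2p_1-3)<4p_1$, which forces $p_1<2$.

3. Let $f(x)=\operatorname{dist}(x,B\cup\{p\})$. Then $f(p)=f_B=0$, so (1) and step 2 give $f_A<\sqrt8/\beta$. On $A$ we have $f(x)\ge\min(\operatorname{dist}(x,p),g)$. Hence the average of $\min(\operatorname{dist}(x,p),g)$ over $x\in A$ is less than $\sqrt8/\beta$.

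The function $\min(\operatorname{dist},g)$ is a metric. For $p,q\in A$, averaging its triangle inequality over the intermediate point $x\in A$ gives
$$\min(\operatorname{dist}(p,q),g)<\frac{2\sqrt8}{\beta}=\frac{4}{3\gamma}<\frac g\gamma .$$
Since $\gamma>1$, it follows that $\operatorname{dist}(p,q)<g/\gamma$. □

### A.2. Proof of Lemma 3.2

Let $A\in\mathcal C$ minimize $\mu$, and let $B\ne A$ be a cluster with $\operatorname{dist}(A,B)=\operatorname{sep}(A)$. Either of them may equal $C$. By Lemma 3.1 both have diameter at most $\operatorname{sep}(A)$, so every point of $A$ is within $3\operatorname{sep}(A)$ of $\operatorname{mean}(B)$.

Lift by the 1-Lipschitz function that equals $\operatorname{sep}(X)$ on $X$ and $0$ elsewhere. The cost of $\mathcal C$ becomes
$$\operatorname{cost}(\mathcal C)+\beta^2\operatorname{sep}(X)^2\,|X|\Big(1-\frac{|X|}{|C|}\Big)\ \ge\ \operatorname{cost}(\mathcal C)+\frac{\beta^2}{2}\mu(X).$$

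For comparison, serve the lifted points as follows:

- serve $X$ from $(\operatorname{mean}(C),\beta\operatorname{sep}(X))$;
- serve $A\setminus X$ from $(\operatorname{mean}(B),0)$;
- for each cluster $C'\ne A$, serve $C'\setminus X$ from $(\operatorname{mean}(C'),0)$.

This uses $k$ centers. Every point outside $A\setminus X$ pays what it paid before the lift, so the total is at most $\operatorname{cost}(\mathcal C)+9\mu(A)$. Since $\mathcal C$ is still optimal, $\mu(X)\le18\mu(A)/\beta^2=\lambda$. □

### A.3. Proof of Lemma 3.4

Numbered properties refer to Definition 3.3.

(a) Suppose an $r$-block $X$ meets an $r'$-block $Y$, where $r\le r'$. Let $z$ be the point whose index is the label of $X$. Every point of $X$ shares a bucket of $\mathcal H_r\subseteq\mathcal H_{r'}$ with $z$, and a bucket of $\mathcal H_{r'}$ that meets $Y$ lies in $Y$. Hence $z\in Y$, and then $X\subseteq Y$.

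It follows that the points of $X$ have equal labels at every scale $r'\ge r$, because $X$ either lies in one $r'$-block or meets none. No other point has their label at scale $r$. So $X$ is the set of points with a given prefix of labels, which is an interval of the list.

(b) By property 1, an $r$-block $X\ne P$ has $\operatorname{sep}(X)>r$.

(c) Let $A\in\mathcal C$. By property 4, some scale $r$ has $cr\le\operatorname{sep}(A)<\gamma r$. Lemma 3.1 gives $\operatorname{diam}(A)<r$, so any two points of $A$ share a bucket of $\mathcal H_r$. By property 2, no such bucket meets both $A$ and $P\setminus A$. Hence $A$ is exactly the class labeled by its smallest index, and it is an $r$-block. Its weight is $|A|r^2>\mu(A)/\gamma^2\ge\lambda$. □

## B. Missing Details of Section 4

### B.1. Proof of Lemma 4.1

**Scales.** Let $v\in\mathbb R^d$ be a standard Gaussian vector. For $p\ne q$, the ratio $|\langle v,p-q\rangle|/\operatorname{dist}(p,q)$ is distributed as $|\mathcal N(0,1)|$. With probability $1-O(n^{-2})$, all these ratios lie in $[n^{-4},n]$.

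Sort the numbers $\langle v,p\rangle$. Let $D_-$ be their smallest gap divided by $n$, and let $D_+$ be their range multiplied by $n^4$. All pairwise distances lie in $[D_-,D_+]$, and $D_+/D_-$ is at most $n^{10}$ times the aspect ratio. Therefore
$$R=\{1.05^{\,i}D_-/c\ :\ i\in\mathbb Z,\ 0\le i\le\log_{1.05}(D_+/D_-)\}$$
has $n^{o(1)}$ elements and satisfies property 4.

**Buckets.** Condition on the event of Theorem 2.3. Put
$$c_0=c/1.05>1.04,\qquad \rho=\frac4{c_0^2-1}=O(1/\alpha^2),\qquad \sigma=\rho+4,$$
so that $\sigma/c_0^2=\rho$. For each $r\in R$, apply $t$ independent functions from Theorem 2.4, with radius $D=1.05r$, to the points $\Pi p$.

For a suitable $t=n^{\rho+o(1)}$, a pair with $\operatorname{dist}(p,q)\le r$ collides under none of these functions with probability at most $n^{-4}$. A pair with $\operatorname{dist}(p,q)\ge cr=c_0D$ collides under some function with probability at most $tn^{-\sigma}=n^{-4+o(1)}$. By a union bound, with probability $1-n^{-2+o(1)}$ neither failure occurs for any pair at any scale.

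Let $\mathcal H_r$ consist of the classes of equal hash value, over all functions drawn at scales at most $r$. Properties 1–3 then hold, and there are at most $nt|R|^2=n^{1+\rho+o(1)}$ records.

**Resources.** The values $\langle v,p\rangle$ and the coordinates of the points $\Pi p$ are grouped sums of $O(nd\log n)$ products in total. After that, a projected point and a hash function each occupy $n^{o(1)}$ words. Create one record per (scale, function, point), fetch the function and the point by grouping, and evaluate locally. Theorem 2.2 gives the stated bounds. □
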